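\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{Proof Part #1}\par\nopagebreak\medskip}

\title{Normal approximation from chi-square approximation:\\ a converse to the squared central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be the standardised sum of $n\ge2$ independent copies of a random variable $X$ with mean zero and variance one. We ask how far $S$ can be from normal when $S^2$ is within $\eps$ of chi-square, both errors being measured in Kolmogorov distance. Under the condition $\EE\ee^{X^2/b}\le3$, with $b\ge4$ fixed, the worst case has exact order $\{\log n/(n\log(n/\eps))\}^{1/2}$, uniformly in $n$ and $\eps\in(0,1]$. With no tail condition, the exact order is $\eps^{1/2}+n^{-1/2}$ when $\eps$ is at least a fixed power of $1/n$, and $\{\log(1/\eps)\}^{-1/2}$ when $n$ is fixed and $\eps\to0$. In dimension $d\ge2$ even a zero error does not imply normality: for every $n$ we construct non-Gaussian i.i.d.\ vectors, with a law depending on $n$, whose standardised sum has a squared length that is exactly $\chi^2_{(d)}$ distributed.
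\end{abstract}

\section{Introduction}

A two-sided test for a mean can be carried out by referring a standardised sum to the normal table, or by referring its square to the chi-square table. The usual justification of the second procedure is the central limit theorem behind the first. Yet the test depends only on the size of the sum, so it could be accurate when the normal approximation is not.

To be specific, let $X,X_1,\ldots,X_n$ be i.i.d.\ random vectors in $\RR^d$, let $Z$ be standard normal in $\RR^d$, and put
\[
S=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad W=|S|^2 .
\]
We call $X$ \emph{standardised} if it has mean zero and identity covariance matrix. The errors of the two approximations are
\[
\eps_n(X)=\sup_{z\ge0}|\PP(W\le z)-\PP(|Z|^2\le z)|,\qquad
\delta_n(X)=\sup_H|\PP(S\in H)-\PP(Z\in H)|,
\]
where $H$ runs over half-spaces. For $d=1$ both are Kolmogorov distances, and $\eps_n\le2\delta_n$.

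It is well understood that squaring can help. Gaunt, Pickett and Reinert \cite{gpr} proved a \emph{squared central limit theorem}: if $X$ is standardised and has i.i.d.\ coordinates with eight moments, then the distance from $W$ to $\chi^2_{(d)}$, measured with smooth test functions, is $O(n^{-1})$. This compares with the general rate $n^{-1/2}$ for $S$. They traced the gain to the symmetry of the square, an argument extended to other even functions in \cite{gaunt}. For $d\ge5$, G\"otze and Zaitsev \cite{gz} proved that $\eps_n(X)\le C_d\EE|X|^4/n$. A further reason given in \cite{gpr} for treating $W$ directly, with reference to \cite{fhw}, is that a chi-square law can arise with no normal law beneath it.

We study the reverse implication. \emph{If the chi-square approximation is known to be accurate at one sample size, how accurate must the normal approximation be?} For $n=1$ nothing follows, since every density $f$ on $\RR$ with $f(x)+f(-x)=2\phi(x)$, where $\phi$ is the standard normal density, gives $X^2\sim\chi^2_{(1)}$; see \cite{rg}. For $n\ge2$ the convolution structure of $S$ comes into play, and we find that the answer depends on the dimension.

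Our main result, Theorem \ref{main}, concerns $d=1$. Over standardised $X$ with $\EE\ee^{X^2/b}\le3$, where $b\ge4$ is fixed,
\begin{equation}\label{intro}
\sup\{\delta_n(X):\eps_n(X)\le\eps\}\asymp\sqrt{\frac{\log n}{n\log(n/\eps)}},\qquad n\ge2,\quad 0<\eps\le1,
\end{equation}
with constants depending only on $b$. Thus, for any fixed $K$, a chi-square error of at most $n^{-K}$ is compatible with a normal error of the full Berry--Esseen order $n^{-1/2}$, if the law of $X$ may depend on $n$. The gain from squaring can therefore be much larger than the passage from $n^{-1/2}$ to $n^{-1}$. When the tail condition is dropped, the supremum has order $\eps^{1/2}+n^{-1/2}$ for $\eps\ge n^{-K}$, and order $\{\log(1/\eps)\}^{-1/2}$ for fixed $n$ and $\eps\le1/2$ (Corollary \ref{cor}).

For $d\ge2$ and fixed $n$, no bound on $\delta_n$ can tend to zero with $\eps$. In Theorem \ref{exact} we construct, for each $n$, a standardised non-Gaussian $X$ for which $W$ is \emph{exactly} $\chi^2_{(d)}$ distributed.

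The closest earlier work that we know is of three kinds. Characterisations of the normal law through chi-square distributed squares were given in \cite{geisser} and \cite{bansal}, and through the sample variance in \cite{ruben74}, \cite{ruben75} and \cite{bondesson}. These results assume an exact law. A qualitative converse question for Hotelling's statistic is studied in \cite{wz}. Secondly, Sapogov \cite{sapogov} proved the stability of Cram\'er's decomposition theorem at the rate $\{\log(1/\eps)\}^{-1/2}$, which was shown to be optimal in \cite{malo}; see \cite{bcg} for later developments. There the sum is assumed to be nearly normal, whereas here this is the conclusion. Thirdly, Hall and Barbour \cite{hb} reversed the Berry--Esseen inequality by bounding truncated moments in terms of the normal error. Our Theorem \ref{general} follows their idea, with the chi-square error in its place. We have not found (\ref{intro}), or the examples of Theorem \ref{exact}, in the literature.

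Section 2 decides when the chi-square law can be exact, and introduces the functional equation on which the paper rests. Section 3 proves (\ref{intro}) by studying approximate solutions of that equation. Section 4 treats summands with only a finite variance. Three lemmas are stated where they are needed and proved in Section 5.

\section{Exact chi-square laws}

If $W\sim\chi^2_{(d)}$, then $X$ has sub-Gaussian tails, because $\PP(a\cdot X>x)^n\le\PP(W>nx^2)$ for every unit vector $a$ and $x>0$. For any $X$ with sub-Gaussian tails,
\begin{equation}\label{udef}
u(\xi)=\ee^{-\xi\cdot\xi/2}\,\EE\ee^{\xi\cdot X}
\end{equation}
is an entire function of order at most two, and is positive on $\RR^d$. Now $W\sim\chi^2_{(d)}$ if and only if $OS$ is standard normal, where $O$ is an independent Haar distributed orthogonal matrix. On computing the moment generating function of $OS$, we see that this holds if and only if
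\begin{equation}\label{sphere}
\EE\,u(s\Theta)^n=1\qquad\text{for all }s\in\RR,
\end{equation}
where $\Theta$ is uniform on the unit sphere. For $d=1$ this is the Fermat-type equation $u(s)^n+u(-s)^n=2$.

We first record two cases of rigidity. The arguments are classical (see \cite{gross} for the Fermat equation, and compare \cite{geisser}, \cite{bansal} and \cite{ruben75}), and we claim no novelty for them.

\begin{theorem}\label{rigid}
The vector $X$ is standard normal in each of the following cases.
\begin{itemize}
\item[(i)] $d=1$, or more generally $X$ has i.i.d.\ coordinates, and $W\sim\chi^2_{(d)}$ for one $n\ge2$.
\item[(ii)] $W\sim\chi^2_{(d)}$ for two different values of $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Taking the $d$-th root of the Laplace transform of $W$ reduces the claim to $d=1$. Put $v(z)=u(-z)$. Then $\prod_{\zeta^n=-1}(u-\zeta v)=2$, so $u/v$ omits $n$ values. If $n\ge3$, Picard's theorem gives $u=v$, and hence $u=1$. If $n=2$, then $u+iv=\ee^P$ for a polynomial $P$. On the real line $u+iv$ has constant modulus and lies in the first quadrant. So $P$ is constant, and again $u=1$.

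(ii) By (\ref{sphere}), the positive random variable $u(s\Theta)$ has two different $L^p$ norms equal to one. It therefore equals one.
\end{proof}

With one sample size and dependent coordinates, the conclusion fails.

\begin{theorem}\label{exact}
Let $d\ge2$, $n\ge2$, $k\ge2$ and $\eta>0$. There is a non-Gaussian random vector $X$ in $\RR^d$ for which $W\sim\chi^2_{(d)}$ exactly. It has the same moments as $Z$ up to order $k$, and its density relative to the law of $Z$ lies between $1-\eta$ and $1+\eta$.
\end{theorem}

\begin{remark}
Concatenating independent copies of the planar example preserves the chi-square law of $W$, while the laws of $S$ and $Z$ become asymptotically singular. Hence, for every $n$, in a sufficiently high dimension $W$ can be exactly chi-square although $S$ is at total variation distance more than $0.99$ from $Z$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{exact}]
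We may take $d=2$, since independent normal coordinates can be appended, and we may assume $\eta<1$. We first solve (\ref{sphere}), and then show that the solution comes from a density.

\proofpart{I: Solving the functional equation}

For $x=(x_0,x_1,x_2)\in\RR^3$, write $x^*=(x_0,-x_1,x_2)$. Let $\mathcal P$ be the affine space of real polynomials $P$ on $\RR^3$ of degree at most $n$ with $P(0)=1$ and $P(x^*)=P(x)$. If $N$ is standard normal in $\RR^3$, then $\EE(1+N\cdot x)^n=g(|x|^2)$ for a polynomial $g$ of degree at most $n/2$, with $g(0)=1$ and $g'(0)>0$.

\begin{lemma}\label{moments}
There are constants $B$ and $J$, and a neighbourhood of $g(|x|^2)$ in $\mathcal P$, such that every $P$ in this neighbourhood has the form
\begin{equation}\label{rep}
P(x)=\frac1{2\pi}\int_0^{2\pi}(1+y(\theta)\cdot x)^n\dd\theta,
\end{equation}
where $y:\RR\to\RR^3$ is a trigonometric polynomial of degree at most $J$ with $|y|\le B$ and $y(\theta+\pi)=y(\theta)^*$.
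\end{lemma}

Increase $J$ so that it is even and exceeds $k$. For small $\tau>0$, apply the lemma to
\[
P(x)=g(|x|^2+2\tau x_0).
\]
This polynomial equals one on the sphere $|x|^2+2\tau x_0=0$, which has radius $\tau$ and passes through the origin. We choose a curve on this sphere that leaves the origin very slowly. By the Fej\'er--Riesz theorem, $2-\sin^{2J}s=|q(\ee^{is})|^2$ for a polynomial $q$ of degree $2J$ with real coefficients. Define real trigonometric polynomials by
\[
x_0(s)=-\tau\sin^{2J}s,\qquad x_2(s)+ix_1(s)=\tau q(\ee^{is})\sin^Js .
\]
Then $x(s)$ lies on the sphere, has degree at most $3J$, and satisfies $x(-s)=x(s)^*$ and $x(s)=O(s^J)$ at zero. Setting $G(s,\theta)=y(\theta)\cdot x(s)$, we have
\begin{equation}\label{solved}
\frac1{2\pi}\int_0^{2\pi}(1+G(s,\theta))^n\dd\theta=1,\qquad |G|\le2\tau B .
\end{equation}
The function $G$ is not identically zero. Indeed, the quadratic part of $P$ is $\binom n2$ times the mean of $(y(\theta)\cdot x)^2$, and is positive definite for small $\tau$.

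\proofpart{II: Passing to a density}

Write $G(s,\theta)=\sum_{|l|\le J}a_l(s)\ee^{il\theta}$. Since $G(-s,\theta+\pi)=G(s,\theta)$, the trigonometric polynomial $a_l$ has the parity of $l$. It also vanishes to order at least $J$ at zero. Hence $a_l(s)=s^{|l|}b_l(s^2)$ with $b_l$ entire. In terms of $\xi=(s\cos\theta,s\sin\theta)$,
\[
G(\xi)=\sum_{|l|\le J}\big(\xi_1+i\,\mathrm{sgn}(l)\,\xi_2\big)^{|l|}\,b_l(\xi_1^2+\xi_2^2).
\]
So $G$ belongs to the space of entire functions that are bounded on $\RR^2$ and have exponential type at most $3J$ in each variable. Give this space the supremum norm over $\RR^2$. By Bernstein's inequality \cite{levin}, each partial derivative acts on it with norm at most $3J$, so the Laplacian $\Delta$ has norm at most $18J^2$. Taylor expansion gives $\EE F(\xi+Z)=\ee^{\Delta/2}F(\xi)$ for every $F$ in the space. Thus the real function $\psi=\ee^{-\Delta/2}G$ satisfies
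\[
\|\psi\|\le2\tau B\ee^{9J^2},\qquad \EE\psi(\xi+Z)=G(\xi).
\]
As $B$ and $J$ do not depend on $\tau$, we can arrange that $\|\psi\|\le\eta$. Since $\EE\psi(Z)=G(0)=0$, there is a random vector $X$ with density $1+\psi$ relative to the law of $Z$. For this $X$, the function (\ref{udef}) is $u=1+G$, and (\ref{solved}) is (\ref{sphere}). Finally $u(\xi)=1+O(|\xi|^J)$, which gives the statement about moments, and $u$ is not constant, so $X$ is not Gaussian.
\end{proof}

\section{A converse to the squared central limit theorem}

In this section $d=1$. Let $\mathcal G_b$ be the class of standardised random variables with $\EE\ee^{X^2/b}\le3$. The next theorem gives the sharp stability estimate for Theorem \ref{rigid}(i) in this class.

\begin{theorem}\label{main}
Let $b\ge4$. There are an absolute constant $c>0$ and a constant $C_b$ such that, for all $n\ge2$ and $0<\eps\le1$,
\[
c\sqrt{\frac{\log n}{n\log(n/\eps)}}\le\sup\{\delta_n(X):X\in\mathcal G_b,\ \eps_n(X)\le\eps\}\le C_b\sqrt{\frac{\log n}{n\log(n/\eps)}}.
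\]
\end{theorem}

Taking $\eps=n^{-K}$ gives the following.

\begin{corollary}
For all $n\ge2$ and $K\ge1$ there is an $X\in\mathcal G_4$, depending on $n$ and $K$, with $\eps_n(X)\le n^{-K}$ and $\delta_n(X)\ge c(Kn)^{-1/2}$, where $c>0$ is absolute.
\end{corollary}

\begin{remark}
If $X$ is symmetric, then $\eps_n=2\delta_n$, so the gap between the two errors is due to asymmetry. It is not due to skewness, as our examples have third moment zero. Their normal error comes from a fine periodic oscillation in the law of $S$, which almost cancels when the line is folded at the origin.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Parts I--III establish the upper bound, and Part IV the lower bound. In Parts I--III, $c$ and $C$ denote positive constants that depend only on $b$ and may change from line to line.

\proofpart{I: An approximate Fermat equation}

Let $X\in\mathcal G_b$ satisfy $\eps_n(X)\le\eps$. With $u$ as in (\ref{udef}), put $v(z)=u(-z)$ and $D=u^n+v^n$. Since $X$ is centred and sub-Gaussian, $\EE\ee^{tX}\le\ee^{Ct^2}$ for real $t$, and the same bound holds for $S$. Therefore
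\begin{equation}\label{growth}
|u(z)|\le\ee^{C|z|^2}\quad(z\in\mathbb C),\qquad u(z)=1+O(z^3)\quad(z\to0),
\end{equation}
and $|\PP(|S|>x)-\PP(|Z|>x)|\le\min(\eps,2\ee^{-cx^2})\le\sqrt{2\eps}\,\ee^{-cx^2/2}$. Integration against $s\sinh(sx)$ gives $|\EE\cosh(sS)-\ee^{s^2/2}|\le C\sqrt\eps\,\ee^{C|s|^2}$ for complex $s$. Taking $s=z\sqrt n$, we obtain
\begin{equation}\label{fermat}
|D(z)-2|\le C\sqrt\eps\,\ee^{Cn|z|^2},\qquad z\in\mathbb C.
\end{equation}

Let $A\ge1$ be a large constant, to be chosen depending only on $b$, and define $R\ge0$ by
\[
\eps=n^{-AR^2}.
\]
We shall prove that, if $R\ge1$, then
\begin{equation}\label{goal}
|u(z)-1|\le\exp(C|z|^3/R)-1,\qquad |z|\le cR .
\end{equation}
No constant in the proof of (\ref{goal}) will depend on $A$.

This estimate implies the upper bound. Indeed $\EE\ee^{isS}=\ee^{-s^2/2}u(is/\sqrt n)^n$, so after decreasing $c$ we have
\[
|\EE\ee^{isS}-\ee^{-s^2/2}|\le\frac{C|s|^3}{R\sqrt n}\,\ee^{-s^2/4}\qquad\text{for real }|s|\le cR\sqrt n .
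\]
Esseen's smoothing inequality \cite{petrov} gives $\delta_n(X)\le C/(R\sqrt n)$. If instead $R<1$, the Berry--Esseen theorem gives $\delta_n(X)\le C/\sqrt n$. Since $\log(n/\eps)/\log n=1+AR^2$, the bound follows in both cases.

From now on $R\ge1$. Suppose first that $n<256$. For large $A$, (\ref{fermat}) shows that $D$ has no zeros in $|z|\le R$. Take two distinct roots $\zeta_1,\zeta_2$ of $\zeta^n=-1$. The functions $g_j=(u-\zeta_jv)/(1-\zeta_j)$ divide $D$, so they have no zeros in this disc. They are bounded there by $\ee^{CR^2}$, and $g_j=1+O(z^3)$. The Borel--Carath\'eodory inequality and the Schwarz lemma give $|\log g_j(z)|\le C|z|^3/R$ for $|z|\le R/2$. As $u=\alpha g_1+(1-\alpha)g_2$ for a bounded complex number $\alpha$, (\ref{goal}) follows.

For large $n$ this argument reaches only a radius of order $R\sqrt{(\log n)/n}$, and we must first remove the $n$-th powers. Let $n\ge256$. By (\ref{growth}) and the Schwarz lemma, it is enough to show that
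\begin{equation}\label{half}
|u(z)-1|\le\tfrac12,\qquad |z|\le cR .
\end{equation}
We may assume that $|u-1|>1/2$ somewhere in $|z|\le R$, and so
\begin{equation}\label{nontrivial}
\max_{|z|=R}|u'(z)|=\max_{|z|=R}|v'(z)|\ge\frac1{2R}.
\end{equation}

\proofpart{II: A Wronskian estimate}

Wronskians are the standard tool for exact equations of Fermat type; see \cite{gh}. To use one with (\ref{fermat}), we need the following version of the classical minimum modulus estimates (compare \cite{levin}).

\begin{lemma}\label{minmod}
Let $F$ be entire, and put $M(x)=\max_{|z|=x}|F(z)|$. Suppose that $M(5\rho)\le\ee^B$ and $M(\rho)\ge\ee^{-B}$, where $\rho>0$ and $B\ge1$. Then, with an absolute constant $C$,
\[
M(x)\ge\ee^{-CB}(x/\rho)^{CB},\qquad 0<x\le\rho .
\]
Moreover, $|F(z)|\ge\ee^{-CB}M(|z|)$ on the segment $\{x\ee^{i\alpha}:0\le x\le\rho\}$, for all $\alpha\in[0,2\pi)$ outside a set of measure at most $1/100$. For any given $0<r\le\rho$, the same inequality holds on the circle $|z|=x$, for all $x\in[r/2,r]$ outside a set of measure at most $r/100$.
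\end{lemma}

Put $p=u^{n-1}u'$ and $q=v^{n-1}v'$, so that $p+q=D'/n$. Differentiation gives
\[
p'(p+q)-p(p+q)'=p'q-pq'=(uv)^{n-2}Q,
\]
where
\[
Q=(n-1)u'v'(u'v-uv')+uv(u''v'-u'v'').
\]
Let $r_0=R/\sqrt n$. By (\ref{growth}), (\ref{fermat}) and Cauchy's estimates on discs of radius $r_0\ge n^{-1/2}$,
\begin{equation}\label{inner}
|p|+|p'|\le\ee^{CR^2},\qquad |p+q|+|(p+q)'|\le\sqrt\eps\,\ee^{CR^2},\qquad |z|\le2r_0 .
\end{equation}
Lemma \ref{minmod}, with $\rho=2r_0$ and $B=CR^2$, gives a circle with radius in $[r_0,2r_0]$ on which $|uv|^{n-2}\ge\ee^{-CR^2}$. By the maximum principle, $|Q|\le\sqrt\eps\,\ee^{CR^2}$ for $|z|\le r_0$. On the other hand, $|Q|\le n\ee^{CR^2}$ for $|z|\le R$, by (\ref{growth}). Since $\sqrt\eps=(r_0/R)^{AR^2}$, the three circles theorem yields
\begin{equation}\label{Qsmall}
|Q(z)|\le n\ee^{CR^2}\sigma(z)^A\quad\text{for }r_0\le|z|\le R,\qquad\text{where }\sigma(z)=(|z|/R)^{R^2}.
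\end{equation}

We now work near the intermediate radius $r$, and write $\tau$ for the value of $\sigma$ there:
\[
r=\tfrac12Rn^{-1/(4R^2)},\qquad \tau=\sigma(r)=2^{-R^2}n^{-1/4}\le\tfrac18 .
\]
We have $r\ge\tau$, and $r/2\ge r_0$ because $n\ge256$. The point of this choice is that $n$, $R$ and $\ee^{R^2}$ are all at most $\tau^{-C}$, and hence at most $\sigma(z)^{-C}$ when $0<|z|\le r$.

Apply Lemma \ref{minmod} with $B=CR^2$ to the functions $u,v,u',v'$, taking $\rho=R$ and using (\ref{nontrivial}). Apply it also to $v^{n-1}$, taking $\rho=2r_0$. We obtain a radial segment $\Gamma$ of length $r$ from the origin, and a set $I\subset[r/2,r]$ of measure at least $r/3$, with the following properties. On the union $\Omega$ of $\Gamma$ and the circles $|z|=x$, $x\in I$,
\begin{equation}\label{lower}
|u|,|v|\ge\ee^{-CR^2},\qquad |u'|,|v'|\ge\sigma^C .
\end{equation}
Also, $|q(z_0)|\ge\sigma(z_0)^C$ at the point $z_0\in\Gamma$ with $|z_0|=r_0$.

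Since $\sqrt\eps=\sigma(z_0)^A$, it follows from (\ref{inner}) that $|1+p/q|\le\tau^{A-C}$ at $z_0$, provided that $A$ is large. On the part of $\Omega$ where $|z|\ge r_0$, (\ref{Qsmall}) and (\ref{lower}) give
\[
\bigg|\frac{(p/q)'}{p/q}\bigg|=\bigg|\frac Q{uvu'v'}\bigg|\le\tau^{A-C}.
\]
Integrating from $z_0$ along $\Gamma$, and then around a circle, we conclude that
\begin{equation}\label{ratio}
|1+p/q|\le\tau^{A-C}\qquad\text{whenever }|z|\in I .
\end{equation}

\proofpart{III: Counting zeros}

Put $w=u/v$. Then
\begin{equation}\label{logder}
\frac{D'}D=n\,\frac{v'}v\cdot\frac{1+p/q}{1+w^n}.
\end{equation}
We claim that $|1+w^n|\ge\tau^C$ on at least one circle with radius in $I$.

Write $w'=V/v^2$, where $V=u'v-uv'$, and let $K_1$ be a large constant. If $|V|\le\tau^{K_1}$ throughout $|z|\le r$, then integration from the origin and (\ref{lower}) give $|w-1|\le1/(2n)$ on $\Omega$. In that case $|1+w^n|\ge1$ on $\Omega$, and the claim holds.

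Otherwise, apply Lemma \ref{minmod} to $V$ with $\rho=r$ and $B=C\log(1/\tau)$. There are a constant $K_2$ and a set $I'\subset I$ of measure at least $r/4$ such that $|w'(z)|\ge\tau^{K_2}$ whenever $|z|\in I'$. By (\ref{growth}) and (\ref{lower}), we can also take $K_2$ so large that $w$ is analytic, with $|w''|\le\tau^{-K_2}$, within distance $\tau^{K_2}$ of each such $z$.

Let $K_3\ge2K_2+1$, and suppose that $|1+w(z)^n|\le\tau^{2K_3}$ at a point with $|z|\in I'$. Then $|w(z)-\zeta|\le\tau^{2K_3}$ for some $\zeta$ with $\zeta^n=-1$. On the circle $|z'-z|=\tau^{K_3}$,
\[
|w(z')-\zeta-w'(z)(z'-z)|\le2\tau^{2K_3-K_2}<|w'(z)(z'-z)| .
\]
By Rouch\'e's theorem $w-\zeta$, and therefore $D$, has a zero within $\tau^{K_3}$ of $z$. By Jensen's formula, $D$ has at most $CnR^2$ zeros in $|z|\le R$. So the moduli of all such points $z$ form a set of measure at most $CnR^2\tau^{K_3}$. This is less than $\tau/4\le r/4$ when the constant $K_3$ is large, which proves the claim. None of $K_1,K_2,K_3$ depends on $A$.

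We now fix $A$ so large that (\ref{ratio}) and (\ref{logder}) give $|D'/D|\le1/(10R)$ on the circle just found. By the argument principle, $D$ has no zeros inside this circle. The bound on $D'/D$ then holds inside as well, and so
\begin{equation}\label{logD}
|\log(D/2)|\le\tfrac1{10},\qquad |z|\le r/2 .
\end{equation}
In particular, on this disc the meromorphic function $n(w-1)$ omits the three values $n(\ee^{i\pi j/n}-1)$, $j=-1,1,3$. These values are bounded and separated uniformly in $n$, and the function vanishes at zero. By Montel's theorem, functions on the unit disc that omit such a triple form a normal family. Hence $n|w-1|\le1/10$ for $|z|\le r_1:=c_1r$, where $c_1\in(0,1/2)$ is absolute. As $v^n=D/(1+w^n)$, (\ref{logD}) gives $|\log v|\le1/(5n)$ there. Thus
\[
|u(z)-1|\le1/n,\qquad |z|\le r_1 .
\]

If $\log n\le R^2$, then $r_1\ge cR$, and (\ref{half}) is proved. If $\log n>R^2$, then $\log(R/r_1)\le CR^{-2}\log n$. For $r_1\le|z|\le R$, the three circles theorem now gives
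\[
\log|u(z)-1|\le CR^2-\frac{\log(R/|z|)}{\log(R/r_1)}\log n\le R^2\big(C-c\log(R/|z|)\big).
\]
This is at most $-1$ when $|z|/R$ is below a small constant. So (\ref{half}) holds in this case too, and the upper bound is established.

\proofpart{IV: The lower bound}

All constants in this part are absolute. The next lemma lets us prescribe the law of $X$ modulo a small number while retaining many normal moments. Matching moments with discretised Gaussians, and correcting them by duality, are familiar devices in the construction of statistical lower bounds; see \cite{dk}.

\begin{lemma}\label{comb}
There is an absolute constant $K_0$ with the following property. Let $J\ge2$ be an integer, let $T=K_0\sqrt J$, and let $\gamma_j=\EE\ee^{ijU}$, $j\in\ZZ$, for any real random variable $U$. Then there is an $X\in\mathcal G_4$, with the same moments as $Z$ up to order $2J$, whose characteristic function $f$ satisfies
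\begin{equation}\label{bumps}
|f(jT+t)-\gamma_j\ee^{-t^2/2}|\le2\min\bigg\{\Big(\frac{\ee t^2}{2J}\Big)^J,\ \ee^{-J}\bigg\},\qquad j\in\ZZ,\quad |t|\le T/2 .
\end{equation}
\end{lemma}

Take $U$ to be infinitely divisible, with L\'evy density $\cot(x/2)/(2n)$ on $(0,\pi)$ and no drift. Then
\[
\gamma_j^n=\exp\bigg(\frac12\int_0^\pi(\ee^{ijx}-1)\cot(x/2)\dd x\bigg).
\]
For $j\ge1$, the function $\sin(jx)\cot(x/2)=1+2\sum_{l=1}^{j-1}\cos lx+\cos jx$ has integral $\pi$ over $(0,\pi)$. Also $(1-\cos x)\cot(x/2)=\sin x$. Consequently
\begin{equation}\label{imag}
\operatorname{Re}\gamma_j^n=0\quad\text{for every }j\ne0,\qquad\text{while}\qquad |\gamma_1^n|=\ee^{-1}.
\end{equation}

Let $J$ be large, and let $X$ be given by Lemma \ref{comb}. We first check that
\begin{equation}\label{powers}
|f(jT+t)^n-\gamma_j^n\ee^{-nt^2/2}|\le\eta:=2n^{-J/30},\qquad j\in\ZZ,\quad |t|\le T/2 .
\end{equation}
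If $t^2\le J/10$, then (\ref{bumps}) gives $|f(jT+t)|\le\ee^{-t^2/2}\{1+2(3t^2/(2J))^J\}\le\ee^{-t^2/4}$. The left-hand side of (\ref{powers}) is then at most $n\ee^{-(n-1)t^2/4}$ times the right-hand side of (\ref{bumps}). Maximising over $t$ bounds it by
\[
2n\min\{2/(n-1),\ \ee^{-1}\}^J\le2n^{1-J/2}\le\eta .
\]
If $t^2>J/10$, both $|f(jT+t)|$ and $\ee^{-t^2/2}$ are at most $\ee^{-J/20}+2\ee^{-J}\le\ee^{-J/30}$, and (\ref{powers}) again follows.

The product of $S$ with an independent random sign has characteristic function $\operatorname{Re}f(s/\sqrt n)^n$. By (\ref{imag}) and (\ref{powers}), this differs from $\ee^{-s^2/2}$ by at most $\eta+\ee^{-nT^2/8}\le2\eta$ for \emph{every} real $s$. The difference is also at most $s^2$. Esseen's inequality, with cut-off $1/\eta$, gives
\[
\eps_n(X)\le C\eta\log(1/\eta)\le Cn^{-J/60}.
\]
Hence $\eps_n(X)\le\eps$ if $J=\lceil C\log(n/\eps)/\log n\rceil$ with $C$ large.

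To bound $\delta_n(X)$ from below, put $s_0=T\sqrt n$ and $H(x)=\exp(is_0x-x^2/2)$. Then $\EE H(Z)=\ee^{-s_0^2/4}/\sqrt2$, whereas (\ref{powers}) gives
\[
\EE H(S)=\EE f(T+Z/\sqrt n)^n=\gamma_1^n/\sqrt2+O\big(\eta+\PP(|Z|>s_0/2)\big).
\]
For large $J$, (\ref{imag}) and integration by parts therefore yield
\[
\tfrac15\le|\EE H(S)-\EE H(Z)|\le\delta_n(X)\int_\RR|H'(x)|\dd x\le C\sqrt{nJ}\,\delta_n(X).
\]
With our choice of $J$, this is the required lower bound, since $\mathcal G_4\subset\mathcal G_b$.
\end{proof}

\section{Application to summands with finite variance}

We now drop the tail condition. The first result is a Berry--Esseen bound in which the chi-square error replaces the third moment. It holds in every dimension.

\begin{theorem}\label{general}
For every standardised random vector $X$ in $\RR^d$ and every $n\ge1$,
\[
\delta_n(X)\le C_d\bigg(\sqrt{\eps_n(X)}+\frac1{\sqrt n}\bigg),
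\]
where $C_d$ depends only on $d$.
\end{theorem}

Let $\omega_n(\eps)$ be the supremum of $\delta_n(X)$ over all standardised real random variables with $\eps_n(X)\le\eps$. Theorems \ref{main} and \ref{general} lead to its order in two ranges.

\begin{corollary}\label{cor}
Let $n\ge2$.
\begin{itemize}
\item[(i)] If $K\ge1$ and $n^{-K}\le\eps\le1$, then $\omega_n(\eps)\asymp\eps^{1/2}+n^{-1/2}$, with constants depending only on $K$.
\item[(ii)] If $0<\eps\le1/2$, then $\omega_n(\eps)\asymp\{\log(1/\eps)\}^{-1/2}$, with constants depending only on $n$.
\end{itemize}
\end{corollary}

\begin{remark}
Theorem \ref{general} shows that $\eps_n\ge c_d\delta_n^2$ whenever $\delta_n\ge2C_dn^{-1/2}$. In that range, passing from $S$ to $W$ can at best square the error. By Theorem \ref{main}, for $d=1$ no inequality $\eps_n\ge c\delta_n^K$ survives once $\delta_n$ may be a small multiple of $n^{-1/2}$.
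\end{remark}

\begin{remark}
We have not determined the order of $\omega_n(\eps)$, uniformly in $n$, between the two ranges of Corollary \ref{cor}. For $d\ge2$, Theorems \ref{exact} and \ref{general} show that the largest normal error of a standardised $X$ with $\eps_n(X)=0$ is positive and $O(n^{-1/2})$. Its exact order is also left open.
\end{remark}

\begin{proof}[Proof of Theorem \ref{general}]
Put $Y=X/\sqrt n$ and $\lambda=n\EE\min(|Y|^2,|Y|^4)$. For a unit vector $a$, Osipov's inequality \cite{osipov} bounds the Kolmogorov distance between $a\cdot S$ and the standard normal law by $Cn\EE\min(|a\cdot Y|^2,|a\cdot Y|^3)$. Since $n\EE(a\cdot Y)^2=1$, the Cauchy--Schwarz inequality gives $\delta_n(X)\le C\sqrt\lambda$. It remains to show that $\lambda\le C_d(\eps_n(X)+1/n)$.

Let $\varphi$ be the characteristic function of $Y$, and let $|t|\le1$. Then $|\varphi(t)-1|\le1/(2n)$, so $|\varphi(t)^n-\ee^{n(\varphi(t)-1)}|\le1/(8n)$. Write
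\[
n(\varphi(t)-1)=-\tfrac12|t|^2+\alpha+i\beta,\qquad \alpha=n\EE\kappa(t\cdot Y),\quad \beta=n\EE[\sin(t\cdot Y)-t\cdot Y],
\]
where $\kappa(x)=\cos x-1+x^2/2\asymp\min(x^2,x^4)$. We have $0\le\alpha\le1/2$. Since $|\sin x-x|\le C|x|\sqrt{\kappa(x)}$, the Cauchy--Schwarz inequality gives $\beta^2\le C|t|^2\alpha$. Hence $\ee^\alpha\cos\beta\ge1+\alpha/2$ for $|t|\le t_0$, where $t_0\in(0,1]$ is absolute. For such $t$,
\[
\EE\cos(t\cdot S)-\EE\cos(t\cdot Z)\ge\frac n4\,\EE\kappa(t\cdot Y)-\frac1{8n}.
\]
Integrate against a smooth radial probability density supported in $|t|\le t_0$. The right-hand side becomes at least $c_d\lambda-1/(8n)$. The left-hand side becomes $\EE H(|S|)-\EE H(|Z|)$ for a fixed function $H$ of bounded variation, and so is at most $C_d\eps_n(X)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) The upper bound is Theorem \ref{general}, and Theorem \ref{main} gives $\omega_n(\eps)\ge c(Kn)^{-1/2}$. For the remaining lower bound, let $X$ be a standardised gamma variable with shape $m/n$, where $m$ is a large integer. Then $S$ is distributed as a standardised sum of $m$ exponential variables. Its Edgeworth expansion \cite{petrov} is
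\[
\PP(S\le x)=\PP(Z\le x)+\frac{(1-x^2)\phi(x)}{3\sqrt m}+O(1/m),
\]
uniformly in $x$. The correction is even, so $\eps_n(X)\le C/m$ and $\delta_n(X)\ge c/\sqrt m$. Taking $m=\lceil C/\eps\rceil$ with $C$ large gives $\omega_n(\eps)\ge c\sqrt\eps$.

(ii) The lower bound follows from Theorem \ref{main}. For the upper bound we may assume that $\eps$ is small in terms of $n$. Let $\eps_n(X)\le\eps$, and put $x_0=\{2n^{-1}\log(1/\eps)\}^{1/2}$. For $0\le x\le x_0$,
\[
\PP(\pm X>x)^n\le\PP(W>nx^2)\le\ee^{-nx^2/2}+\eps\le2\ee^{-nx^2/2}.
\]
So $X'=X\mathbf 1\{|X|\le x_0\}$ satisfies $\PP(|X'|>x)\le4\ee^{-x^2/2}$ for all $x\ge0$, and $\PP(X'\ne X)\le\eta:=4\eps^{1/n}$. By the Cauchy--Schwarz inequality, $|\EE X'|\le\sqrt\eta$.

Let $S'$ be formed from $X'$ as $S$ is from $X$. It has sub-Gaussian tails, with constants depending only on $n$, and $\eps_n(X')\le\eps+n\eta$. Integration of the tails gives $|\EE S'^2-1|\le C_n\sqrt\eta$. As $\EE S'^2=\operatorname{Var}X'+n(\EE X')^2$, we obtain $|\operatorname{Var}X'-1|\le C_n\sqrt\eta$. The standardisation $X''$ of $X'$ therefore belongs to $\mathcal G_b$ for an absolute $b$, and
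\[
\eps_n(X'')\le C_n\sqrt\eta,\qquad |\delta_n(X'')-\delta_n(X)|\le C_n\sqrt\eta .
\]
Theorem \ref{main}, applied to $X''$, gives the result.
\end{proof}

\section{Further proofs}

\begin{proof}[Proof of Lemma \ref{moments}]
For $y\in\RR^3$, let $P_y(x)=\frac12\{(1+y\cdot x)^n+(1+y^*\cdot x)^n\}\in\mathcal P$. Its coordinates in $\mathcal P$ are non-zero multiples of distinct non-constant monomials in $y$, and $\EE P_N=g(|x|^2)$. A non-constant affine functional on $\mathcal P$ that is non-negative at every $P_y$ gives a non-zero, non-negative polynomial in $y$, so it is positive at $\EE P_N$. Hence $\EE P_N$ is an interior point of the convex hull of the $P_y$.

Choose a simplex in this hull containing a closed ball $\mathcal B$ with centre $\EE P_N$ and radius $2\rho$. Using barycentric coordinates, we can write each $P\in\mathcal B$ as a convex combination $\sum_{i=1}^mw_i(P)P_{y_i}$, with fixed points $y_i$ and continuous weights $w_i$. Put $B=\max_i|y_i|$. Divide $[0,\pi)$ into consecutive intervals of lengths $\pi w_i(P)$. The step function equal to $y_i$ on the $i$-th interval, and to $y_i^*$ on its translate by $\pi$, satisfies (\ref{rep}).

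Replace this step function by its Fej\'er mean of degree $J$. This preserves the bound $B$ and the symmetry. Call the resulting right-hand side of (\ref{rep}) $T_J(P)$; the map $T_J:\mathcal B\to\mathcal P$ is continuous. The step functions have uniformly bounded variation, so their Fej\'er means converge in $L^1$ uniformly in $P$. Thus $T_J$ is within $\rho$ of the identity for some $J$. If $\widetilde P$ is within $\rho$ of the centre of $\mathcal B$, then $P\mapsto\widetilde P+P-T_J(P)$ maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which $T_J(P)=\widetilde P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{minmod}]
Choose $z_*$ with $|z_*|=\rho$ and $|F(z_*)|\ge\ee^{-B}$. Let $z_1,\ldots,z_m$ be the zeros of $F$ in $|z|\le2\rho$, with multiplicity. Jensen's formula on $|z-z_*|\le4\rho$ gives $m\le CB$. Write
\[
F(z)=F_0(z)\prod_{i=1}^m\frac{z-z_i}\rho .
\]
Then $|F_0|\le\ee^B$ on $|z|\le5\rho$ by the maximum principle, and $|F_0(z_*)|\ge\ee^{-B}3^{-m}$. Harnack's inequality for $B-\log|F_0|$ in $|z|<2\rho$ gives $|F_0|\ge\ee^{-CB}$ on $|z|\le\rho$.

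Let $\Pi(x)=\prod_i\{\max(x,|z_i|)/\rho\}$. The triangle inequality, and averaging of $\log|F|$ over $|z|=x$, show that
\[
\ee^{-CB}\Pi(x)\le M(x)\le\ee^{CB}\Pi(x),\qquad 0<x\le\rho .
\]
As $\Pi(x)\ge(x/\rho)^m$, the first assertion follows. Next, for $z=x\ee^{i\alpha}$ with $x>0$, the quotient $|z-z_i|/\max(x,|z_i|)$ is at least each of
\[
|\sin(\alpha-\arg z_i)|\qquad\text{and}\qquad\frac{|x-|z_i||}{\max(x,|z_i|)},
\]
where we take $\arg0=0$. The negative logarithms of these two quantities are non-negative. Their means, over $\alpha\in[0,2\pi)$ and $x\in[r/2,r]$ respectively, are bounded by an absolute constant. Summing over $i$ and applying Markov's inequality proves the remaining assertions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{comb}]
Put $h=2\pi/T$. For $y\in[0,h]$, let $\nu_y$ be the measure with mass $h\phi(x)$ at each $x\in y+h\ZZ$. If $F$ is a polynomial, or $F(x)=\ee^{itx}$, Poisson summation gives
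\begin{equation}\label{poisson}
\int F\dd\nu_y-\EE F(Z)=\sum_{l\ne0}\ee^{-ilTy}\,\EE[F(Z)\ee^{ilTZ}].
\end{equation}
Write $\|P\|_q$ for the $L^q$ norm of $P(Z)$. The Hermite polynomials satisfy $\EE[H_k(Z)\ee^{isZ}]=(is)^k\ee^{-s^2/2}$ and $\|H_k\|_2^2=k!$. So, for $\deg P\le8J$,
\[
|\EE[P(Z)\ee^{isZ}]|\le\|P\|_2\,\ee^{-s^2/2}\bigg(\sum_{k\le8J}\frac{s^{2k}}{k!}\bigg)^{1/2}\le16^J\ee^{-s^2/4}\|P\|_2 .
\]
For large $K_0$, (\ref{poisson}) then gives
\begin{equation}\label{quad}
\bigg|\int P\dd\nu_y-\EE P(Z)\bigg|\le3\cdot16^J\ee^{-K_0^2J/4}\|P\|_2 .
\end{equation}

Now let $P$ be real, with $\deg P\le2J$ and $\|P\|_2=1$. Gaussian hypercontractivity \cite{janson} gives $\|P\|_q\le(q-1)^J$ for $q\ge2$. Applying (\ref{quad}) to $P^2$ and $P^4$, with $K_0$ large, we find that $\int P^2\dd\nu_y\ge1/2$ and $\int P^4\dd\nu_y\le2\cdot81^J$. H\"older's inequality gives $\int|P|\dd\nu_y\ge9^{-J}/4$. After a further increase of $K_0$, it follows from (\ref{quad}) that
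\[
\bigg|\EE P(Z)-\int P\dd\nu_y\bigg|\le\ee^{-J}\int|P|\dd\nu_y\qquad\text{whenever }\deg P\le2J .
\]
By the Hahn--Banach theorem in $L^1(\nu_y)$, there is a real function $\psi_y$ with $|\psi_y|\le\ee^{-J}$ such that $\mu_y=(1+\psi_y)\nu_y$ has the same moments as $Z$ of orders $0,1,\ldots,2J$. In particular, $\mu_y$ is a probability measure. The admissible pairs $(y,(\psi_y(y+kh))_{k\in\ZZ})$ form a closed subset of the compact space $[0,h]\times[-\ee^{-J},\ee^{-J}]^{\ZZ}$, so $\psi_y$ can be chosen measurably in $y$.

Let $y$ be the residue of $U/T$ modulo $h$, and, given $y$, let $X$ have law $\mu_y$. Then $X$ has the required moments. Since $\phi(x)\ee^{x^2/4}$ is unimodal with integral $\sqrt2$,
\[
\EE\ee^{X^2/4}\le(1+\ee^{-J})(\sqrt2+h\phi(0))\le3 .
\]
As $\ee^{ijTX}=\ee^{ijU}$, the left-hand side of (\ref{bumps}) is at most $\sup_y|\int\ee^{itx}\dd\mu_y(x)-\ee^{-t^2/2}|$. By Taylor's theorem and the matching of moments, this is at most
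\[
\frac{2t^{2J}\EE Z^{2J}}{(2J)!}=\frac{2(t^2/2)^J}{J!}\le2\Big(\frac{\ee t^2}{2J}\Big)^J .
\]
By (\ref{poisson}), it is also at most $\ee^{-J}\sup_y\nu_y(\RR)+\sum_{l\ne0}\ee^{-(t+lT)^2/2}$. For $|t|\le T/2$ and large $K_0$, this does not exceed $2\ee^{-J}$.
\end{proof}

\end{document}
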